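# A Short Proof of Exponential Teachability in Iterative Machine Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main theorem of iterative machine teaching (Liu et al., 2017): an omniscient teacher brings a gradient learner within $\epsilon$ of a target $w^*$ using $O(\log\frac1\epsilon)$ examples. The rate, with its original constant, follows from a one-line vector identity. The uniform lower bound behind that constant was previously assumed or checked loss by loss. We obtain it in a few lines by observing that the hardest student to teach sits at the midpoint $w^*/2$. The hypothesis is therefore needed at one point only, and a single inequality verifies it for the square, absolute, hinge and logistic losses. The same argument covers combination-based and rescalable pool-based teaching.

## 1. Introduction

Iterative machine teaching asks how quickly a teacher who knows a target model can steer a learning algorithm to it, one example at a time. The central result of Liu et al. (2017) is their theorem on *exponential synthesis-based teaching*. Suppose that at every parameter $w$, some bounded example parallel to $w-w^*$ moves the student toward $w^*$ without overshooting. Then the greedy teacher makes the student converge exponentially.

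The original proof splits the squared error into a difficulty term and a usefulness term. It bounds their minimum, substitutes the bound into a recursion and reassembles a square. It also needs the relative progress per step to be bounded away from zero *uniformly*, although the hypothesis gives only pointwise positivity. The uniform bound is asserted in general, and separate proofs then treat the individual losses. This raises a question: *how much of this work does the theorem need?*

We show that two observations suffice.

- An example parallel to the error multiplies the error by a scalar. This gives the rate without any expansion.
- For a fixed scale and label, the relative progress is smallest at $w=w^*/2$. This gives the uniform bound for all convex losses at once.

The first observation is the original idea with its algebra removed. If the uniform bound is read as an assumption, it is the entire proof. The second observation proves the theorem without that assumption and replaces the proofs for the four standard losses.

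## 2. Related Work

**Iterative machine teaching.** The model, the theorem, the example $\gamma(w-w^*)$ and its comparison with the greedy choice are all due to Liu et al. (2017). Liu et al. (2018) use a similar hypothesis, again at every parameter, for teaching across feature spaces. Exponential rates are also known for classrooms of least squares learners (Yeo et al., 2019) and for label synthesis (Liu et al., 2021). Zhang et al. (2022) use the collinearity of an example and its gradient to teach in one step when examples are unbounded.

**Optimal control.** Lessard et al. (2019) write the greedy teacher directly as a minimizer of the distance to the target, as we do. For least squares, they compare it with straight-line and time-optimal teaching.

**Data poisoning.** The closest later work is Wang et al. (2019, Theorem 3.1). They prove a logarithmic bound for the logistic loss and targets of any norm, using examples parallel to the error. That case of our results is therefore known. In the batch setting, Lu et al. (2023) study reachable targets through the range of $\langle w,\nabla_w\ell\rangle$, a quantity that also underlies Proposition 3. We are not aware of an earlier reduction of the general hypothesis to a single point.

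**Matching pursuit.** The contraction estimate we use for pools is the classical one for matching pursuit in finite dimension (Mallat & Zhang, 1993), with an inexact step length.

## 3. Iterative Machine Teaching

We work in the setting of Liu et al. (2017).

**Model.** A student with parameter $w\in\mathbb R^d$ predicts $\langle w,x\rangle$. It starts at $w^0$, and the target is $w^*\ne w^0$. Labels lie in a set $\mathcal Y$, such as $\mathbb R$ or $\{-1,1\}$. We write
$$\rho=\|w^0-w^*\|,\qquad B=\{w:\|w-w^*\|\le\rho\},\qquad m=w^*/2 .$$

**Loss function.** Each $\ell(\cdot,y):\mathbb R\to\mathbb R$ is convex. We write $\ell'(z,y)$ for its derivative or, at a kink, for the fixed subgradient that the student uses. Thus $\ell'(\cdot,y)$ is nondecreasing.

**Algorithm.** On receiving $(x,y)$, the student moves from $w$ to
$$U(w;x,y)=w-\eta\,\ell'(\langle w,x\rangle,y)\,x .$$
The learning rate $\eta>0$ is fixed. The original statement says $\eta\neq0$, but its hypothesis forces $\eta>0$.

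**Teacher.** Given a set $\mathcal X$ of available examples, the omniscient teacher chooses $(x,y)\in\mathcal X\times\mathcal Y$ to minimize $\|U(w^t;x,y)-w^*\|$. Liu et al. minimize the square of this distance minus $\|w^t-w^*\|^2$, which has the same minimizers. Like them, we take the minimum to be attained. If it is not, our upper bounds hold for any choice at least as good as the example named in the proof.

## 4. Teaching by an Omniscient Teacher

### 4.1 Intuition and the midpoint condition

**Definition 1 (Witness).** The *intensity* of $(\gamma,y)\in\mathbb R\times\mathcal Y$ at $w$ is
$$a(w;\gamma,y)=\gamma\,\ell'\big(\gamma\langle w,w-w^*\rangle,\,y\big).$$
Given a radius $R>0$, the pair is a *witness at $w$* if $|\gamma|\,\|w-w^*\|\le R$ and $0<a(w;\gamma,y)\le 1/\eta$.

The hypothesis of Liu et al., called exponential teachability, is that every $w\in\mathbb R^d$ has a witness.

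**Effect of an example.** The example $x=\gamma(w-w^*)$ with label $y$ has gradient $a(w;\gamma,y)\,(w-w^*)$. Hence
$$U(w;x,y)-w^*=\big(1-\eta\,a(w;\gamma,y)\big)(w-w^*).\tag{1}$$

**The hardest student.** For either sign of $\gamma$, the intensity is a nondecreasing function of
$$\langle w,w-w^*\rangle=\|w-m\|^2-\|m\|^2 .\tag{2}$$
It is therefore smallest at $w=m$. The only consequence of the hypothesis that we need is the *midpoint condition*:
$$a(m;\gamma,y)>0\quad\text{for some }(\gamma,y)\in\mathbb R\times\mathcal Y.\tag{M}$$

### 4.2 Teaching capability and exponential speedup

All proofs are in Appendix A.

**Synthesis-based teaching.** Here $\mathcal X=\{x\in\mathbb R^d:\|x\|\le R\}$.

**Theorem 2 (Exponential Synthesis-based Teaching).** *Suppose that every $w\in\mathbb R^d$ has a witness, or merely that (M) holds.*

*(a) If $\nu>0$ and every $w\in B$ has a witness of intensity at least $\nu$, then the omniscient teacher achieves*
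$$\|w^t-w^*\|\le(1-\eta\nu)^t\rho\qquad\text{for all }t\ge1 .$$

*(b) Such a $\nu$ exists.*

*Consequently, for $0<\epsilon<\rho$, the student is within $\epsilon$ of $w^*$ after $\lceil C_1\log(\rho/\epsilon)\rceil$ examples, where $C_1=\big(\log\frac1{1-\eta\nu}\big)^{-1}$. If $\eta\nu=1$, one example suffices.*

The constant $\nu(\gamma)$ of Liu et al. is by definition a lower bound on the intensities of their witnesses. Whenever it is positive, it can serve as $\nu$ in (a), and we recover exactly their constant $C_1^{\gamma,\eta}$.

Since $\rho$ is arbitrary, part (b) also shows that (M) is equivalent to exponential teachability. The next result makes (M) easy to check.

**Proposition 3 (Teachability Criterion).** *If $\ell(z,y)<\ell(0,y)$ for some $z\in\mathbb R$ and $y\in\mathcal Y$, then (M) holds for every target. If there is no such pair and $w^*\ne0$, then the omniscient teacher never moves a student who starts at $m$.*

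The square, absolute, hinge and logistic losses all satisfy $\ell(1,1)<\ell(0,1)$. All four are therefore exponentially teachable for every $w^*$, $R$ and $\eta$. The original propositions for the hinge and logistic losses assume $\|w^*\|\le1$.

**Combination-based teaching.** Let $\mathcal D$ be a pool of nonzero vectors with span $S$, and let $\mathcal X=\{x\in S:\|x\|\le R\}$.

**Corollary 4.** *If $w^0-w^*\in S$, then Theorem 2 holds for the combination-based teacher, with the same constant.*

**Rescalable pool-based teaching.** Now $\mathcal X$ consists of the real multiples of pool vectors that have norm at most $R$.

**Definition 5 (Pool Volume).** The volume of the pool is
$$\mathcal V=\min_{e\in S,\ \|e\|=1}\ \max_{x\in\mathcal D}\ \frac{|\langle e,x\rangle|}{\|x\|}.$$

This is the pool volume of Liu et al. once candidates are rescaled to the length of the error, as they are in the original proof. For infinite pools we follow that paper in taking the inner maximum to be attained. That maximum is positive and continuous on the unit sphere of $S$, so $0<\mathcal V\le1$.

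For each $w\in w^*+S$, rescale a pool vector best aligned with $w-w^*$ to obtain $v(w)$ with
$$\|v(w)\|=\|w-w^*\|,\qquad \langle w-w^*,v(w)\rangle\ge\mathcal V\,\|w-w^*\|^2.\tag{3}$$

**Theorem 6 (Exponential Rescalable Pool-based Teaching).** *Let $w^0-w^*\in S$.*

*(a) Suppose that $0<\nu\le\mu<2\mathcal V/\eta$ and that each $w\in B\cap(w^*+S)$ admits $(\gamma,y)$ with*
$$|\gamma|\,\|w-w^*\|\le R,\qquad \nu\le\gamma\,\ell'\big(\gamma\langle w,v(w)\rangle,y\big)\le\mu .$$
*Then $\|w^t-w^*\|\le r^{t/2}\rho$ for all $t\ge1$, where*
$$r=\max_{a\in\{\nu,\mu\}}\big(1-2\eta\mathcal Va+\eta^2a^2\big)<1 .$$

*(b) If (M) holds, such $\nu$ and $\mu$ exist.*

Part (a) is the pool theorem of Liu et al. in the form their proof uses, with uniform bounds that apply to the best-aligned pool vector. It gives their constant $C_2=2/\log(1/r)$. Part (b) shows that a loss which is exponentially teachable by synthesis needs no further hypothesis for pools.

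## 5. Discussion

**What has been simplified.** The table compares the two treatments.

| Step | Liu et al. (2017) | This paper |
|---|---|---|
| Contraction | Expand the square, bound the minimum, substitute, refactor, take roots | Identity (1) |
| Uniform bound $\nu>0$ | Asserted in general, checked per loss | Monotonicity and (2) |
| Four standard losses | Four proofs, two assuming $\lVert w^*\rVert\le1$ | Proposition 3 with $z=y=1$ |
| Pools | Virtual example, orthogonal decomposition, separate hypothesis | Law of cosines and the same condition (M) |

The proof of Theorem 2(a) uses only the homogeneity of the norm. Unlike the expansion into difficulty and usefulness, it remains valid when errors and examples are measured in any other norm.

**Role of the midpoint.** The uniform bound does require a proof, because the theorem fails if its hypothesis is dropped at the single point $m$. Take $w^*=m=0$ and $\ell(z,y)=z^4/4$. The intensity is $\gamma^4\|w\|^6$, so every $w\neq m$ has a witness. However, every available example satisfies
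$$\|U(w;x,y)\|\ge(1-\eta R^4\|w\|^2)\,\|w\| .$$
The errors are nonincreasing because $x=0$ is available. If $\eta R^4\rho^2<1$, they never vanish and their successive ratios tend to $1$. Convergence is then not exponential.

**Dependence on the initialization.** If $|\ell'|\le L$, a witness at $w\ne w^*$ has intensity at most $LR/\|w-w^*\|$. For such losses no positive $\nu$ works on all of $\mathbb R^d$, which is why we use the ball $B$. The original constants for the absolute, hinge and logistic losses depend on $\rho$ as well.

## 6. Concluding Remarks

Exponential synthesis-based teaching rests on two identities. Identity (1) gives the rate, and identity (2) reduces the hypothesis to the midpoint. For a nonzero target, the omniscient teacher succeeds from every initialization exactly when $\ell(z,y)<\ell(0,y)$ for some $z$ and $y$, and it then succeeds exponentially fast.

## Appendix A. Details of the Proof

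**Proof of Theorem 2.** (a) If $w^t\in B$, the teacher does at least as well as a witness of intensity $a\in[\nu,1/\eta]$. By (1),
$$\|w^{t+1}-w^*\|\le(1-\eta a)\|w^t-w^*\|\le(1-\eta\nu)\|w^t-w^*\| .$$
In particular $w^{t+1}\in B$, and the claim follows by induction.

(b) Take $(\gamma,y)$ from (M). The function $h(p)=\gamma\,\ell'(\gamma p,y)$ is nondecreasing, and (M) says that $h(-\|m\|^2)>0$. Put $P=\rho(\rho+\|w^*\|)$. For $w\in B$ and $0<s\le1$, identity (2) and the Cauchy–Schwarz inequality give $-\|m\|^2\le s\langle w,w-w^*\rangle\le P$. Since $a(w;s\gamma,y)=s\,h(s\langle w,w-w^*\rangle)$, we obtain
$$0<s\,h(-\|m\|^2)\le a(w;s\gamma,y)\le s\,h(P).$$
Fix $s$ so small that $s\,h(P)\le1/\eta$ and $s|\gamma|\rho\le R$. Then $(s\gamma,y)$ is a witness at every point of $B$, with intensity at least $\nu=s\,h(-\|m\|^2)$. ∎

**Proof of Proposition 3.** Suppose $\ell(z,y)<\ell(0,y)$. By continuity, there is $c>0$ such that $\theta=c\|m\|^2$ satisfies $\theta<1$ and $\ell(z,y)<\ell(\theta z,y)$. Convexity gives
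$$(1-\theta)\,z\,\ell'(\theta z,y)\le\ell(z,y)-\ell(\theta z,y)<0 .$$
Hence $a(m;-cz,y)=-cz\,\ell'(\theta z,y)>0$, which is (M).

If there is no such pair, convexity gives $z\,\ell'(z,y)\ge\ell(z,y)-\ell(0,y)\ge0$ for all $z$ and $y$. Every gradient $g=\ell'(\langle m,x\rangle,y)\,x$ at $m$ then satisfies $\langle m,g\rangle\ge0$, so
$$\|m-\eta g-w^*\|^2=\|m+\eta g\|^2\ge\|m\|^2+\eta^2\|g\|^2 .$$
The example $x=0$ attains $\|m\|^2$, so every minimizer has $g=0$. ∎

**Proof of Corollary 4.** Every update lies in $S$, so $w^t-w^*\in S$ for all $t$. The example $\gamma(w^t-w^*)$ used in the proof of Theorem 2(a) is therefore available, and that proof applies unchanged. ∎

**Proof of Theorem 6.** (a) As above, the iterates stay in $w^*+S$. Suppose $w^t\in B$, and write $e=w^t-w^*$ and $v=v(w^t)$. The hypothesis supplies an available example $(\gamma v,y)$ whose gradient is $av$ with $a\in[\nu,\mu]$. By (3),
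$$\|w^{t+1}-w^*\|^2\le\|e-\eta av\|^2\le(1-2\eta\mathcal Va+\eta^2a^2)\|e\|^2\le r\|e\|^2 .$$
The last step holds because the quadratic is convex in $a$. It takes values in $[0,1)$ on $(0,2\mathcal V/\eta)$, so $0\le r<1$. Thus $w^{t+1}\in B$, and the claim follows by induction.

(b) Take $\gamma,y,h,P$ as in the proof of Theorem 2(b), and let $0<s\le\mathcal V$. For $w\in B\cap(w^*+S)$, write $w=e+2m$ and $v=v(w)$. By (3) and the Cauchy–Schwarz inequality,
$$P\ \ge\ s\langle w,v\rangle\ \ge\ s^2\|e\|^2-2s\|m\|\,\|e\|\ \ge\ -\|m\|^2 .$$
Hence $s\gamma\,\ell'(s\gamma\langle w,v\rangle,y)=s\,h(s\langle w,v\rangle)$ lies between $\nu=s\,h(-\|m\|^2)>0$ and $\mu=s\,h(P)$. Fix $s$ so small that $\mu<2\mathcal V/\eta$ and $s|\gamma|\rho\le R$. The pair $(s\gamma,y)$ then satisfies the hypothesis of (a) at every such $w$. ∎
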